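# How Far the Fáry–Rédei and Tukey Centers Are from Being Helly Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Helly center of a convex body in $\mathbb R^n$ is a point that leaves at least the fraction $1/(n+1)$ of every chord through it on each side. Barnes and Moretti showed that the center of the smallest circumscribed ellipsoid is a Helly center. We determine how much of this remains true for two other centers defined by extremal volumes: the center of the largest centrally symmetric convex subset, and the Tukey median of the uniform distribution. Both are always Helly centers in the plane, and both can fail to be Helly centers in every dimension $n\ge3$. For the first we find the exact worst-case fraction for every $n\ge 2$, together with all extremal bodies. This fraction is asymptotic to $(\ln 2)/n$. For the second we show that the worst-case fraction is $(t_*+o(1))/n$ as $n\to\infty$, where $t_*\approx0.767$ solves an explicit equation.

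## 1 Introduction

Cutting a convex set through a well-placed point has been a basic step in optimization since Levin [12] proposed cutting through the centroid. For a linear objective, the progress made by such a cut depends on how evenly the point divides the chords through it. By a classical theorem of Minkowski and Radon (see [7]), the centroid leaves at least $1/(n+1)$ of each chord on either side.

Barnes and Moretti [1] called any point with this property a Helly center. They proved that the center of the circumscribed ellipsoid of least volume is one. They also proved that every Helly center is the common center of an inner and an outer ellipsoid in the ratio $n^{3/2}$. Belloni and Freund [3] studied the symmetry of a body about an arbitrary point. Den Hertog, Pauphilet and Soali [8] gave examples in which the analytic and Chebyshev centers are not Helly centers. The analytic center, however, depends on the description of the body, and the Chebyshev center depends on a metric.

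We consider two classical centers which, like the center of the smallest ellipsoid, are affinely invariant and solve an extremal problem for volumes.

The first is the center of the largest centrally symmetric convex subset, studied by Fáry and Rédei [5]. A theorem of Lassak [11] implies that this subset, enlarged by the factor $2n-1$, covers the body. Its center therefore leaves at least $1/(2n)$ of each chord on either side.

The second is the Tukey median [14], the point that maximizes the volume a cut is certain to remove. Basu and Oertel [2] discuss its role in cutting plane methods. Grünbaum's inequality [6] easily gives the fraction $(\ln\frac e{e-1}-o(1))/n\approx0.459/n$ for this point. We know of no better earlier bound for either center.

In this paper we show that the Helly property extends to these two centers in the plane and in no higher dimension. For the Fáry–Rédei center we replace $2n-1$ by the best possible factor $1/(1-2^{-1/(n-1)})$ (Theorem 2.2). For the Tukey median we find the best possible asymptotic constant (Theorem 2.5), using Klartag's thin-shell theorem [10]. We do not determine the exact Tukey constant in any fixed dimension $n\ge3$. Finally, we derive the corresponding worst-case rates for linear programming by objective cuts.

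## 2 Centers and Their Chord Ratios

Consider a pyramid of height one over a square. Its centroid is at height $1/4$, and no lower point is a Helly center. We will see that its largest symmetric subset is centered at height $1/(3+\sqrt2)<1/4$, and that its Tukey median is also below the centroid. Our problem is to decide how much worse the situation can be for other bodies.

Throughout, $n\ge2$ and $C\subset\mathbb R^n$ is a convex body. We write $|A|$ for the volume of a set $A$ in the appropriate dimension, and $\mu$ for the uniform probability measure on $C$. A *cone* is the convex hull of an $(n-1)$-dimensional compact convex base and an apex. Its *height function* is the affine function equal to $0$ on the base and to $1$ at the apex.

### 2.1 Helly Centers

For an interior point $\xi$ of $C$, let $r(\xi)$ be the minimum of $\|\xi-v\|/\|u-v\|$ over all chords $[u,v]$ through $\xi$. Thus $r(\xi)\le1/2$, and $\xi$ is a Helly center, or H center, when $r(\xi)\ge1/(n+1)$.

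We have $r(\xi)\ge\theta$ exactly when $\xi\in\theta p+(1-\theta)C$ for all $p\in C$. By separation,

$$r(\xi)=\min\{\ell(\xi):\ \ell\text{ affine},\ \min_C\ell=0,\ \max_C\ell=1\}.\tag{1}$$

When proving a lower bound for $r(\xi)$, we always write $h=r(\xi)$, take $\ell$ attaining the minimum in (1), and take $p\in C$ with $\ell(p)=1$.

### 2.2 Fáry–Rédei Centers

The largest subset of $C$ symmetric about $\xi$ is $C\cap(2\xi-C)$. The point $\xi$ that maximizes its volume is unique [5]. We call it the F center. Put

$$s_n=\frac1{1-2^{-1/(n-1)}}=\frac n{\ln2}+O(1).$$

Then $s_2=2$. For $n\ge3$ we have $(1-1/n)^{n-1}<1/2$, and so $s_n>n$.

#### 2.2.1 An F Center Need Not Be an H Center

**Theorem 2.1** *Let $Q$ be a cone over a centrally symmetric base. Its F center is the point of the axis where the height function equals $1/(s_n+1)$. For $n\ge3$ this point is not an H center.*

**Proof:** By the Brunn–Minkowski inequality, $|Q\cap(2\xi-Q)|^{1/n}$ is concave in $\xi\in Q$. It is invariant under the affine reflection of $Q$ in its axis, so its maximum is attained on the axis.

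Let $\xi$ be on the axis at height $h$. Where both are nonempty, the sections of $Q$ and $2\xi-Q$ at height $z$ are concentric copies of the base, scaled by $1-z$ and $1-2h+z$. The volume of the intersection is therefore proportional to

$$n\int_h^{\min(2h,1)}(1-z)^{n-1}dz=(1-h)^n-(1-2h)_+^n.$$

The derivative changes sign once, from positive to negative, when $(1-2h)/(1-h)=2^{-1/(n-1)}$. This gives $h=1/(s_n+1)$. The last assertion follows from (1). □

#### 2.2.2 The Sharp Bound for F Centers

**Theorem 2.2** *The F center $\xi$ of every convex body $C\subset\mathbb R^n$ satisfies*

$$r(\xi)\ge\frac1{s_n+1}.$$

*In particular, it is an H center when $n=2$. Equality holds if and only if there are affine coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ with $\xi=0$, and a norm on $\mathbb R^{n-1}$, for which the cone*

$$Q=\{(y,z):-1\le z\le s_n(1-\|y\|)\}$$

*has its apex in $C$ and satisfies $Q\cap(-Q)\subset C\subset Q$.*

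**Proof:** Put $s=1/h-1$ and $m=n-1$. We may assume $s>1$, and we must show that $s\le s_n$. Choose coordinates with $\xi=0$, $z=\ell/h-1$ and $p=(0,s)$. Then $z\ge-1$ on $C$.

Let $L=C\cap(-C)$, and let $P=-P$ be its projection on the $y$ coordinates. Write the fiber of $C$ over $y$ as $[-b(y),a(y)]$. The functions $a$ and $b$ are concave, and $b\le1$. Define

$$N=\{y\in P:a(y)>b(-y)\},\qquad N_0=\{y\in P:a(y)>1\}\subset N.$$

We will bound $|N|$ from above and $|N_0|$ from below.

For $\varepsilon>0$, consider the symmetric set $C\cap((0,\varepsilon)-C)$. Its fiber over $y\in P$ has length at least

$$\min\{a(y),b(-y)+\varepsilon\}+\min\{a(-y),b(y)+\varepsilon\}-\varepsilon .$$

At $\varepsilon=0$ this is exactly the length of the fiber of $L$. Integrating over $P$ and using the maximality of $|L|$, we get

$$2\int_P\min\{\varepsilon,(a(y)-b(-y))_+\}\,dy\le\varepsilon|P|.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives

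$$|N|\le|P|/2.\tag{2}$$

The set $N_0$ is convex and has $0$ in its interior. For $u\in\partial P$ let $\lambda(u)=\sup\{\lambda:\lambda u\in N_0\}$. Choose $\alpha$ with $(u,\alpha)\in L$, so that $|\alpha|\le1$. The segments from $p$ to $(u,\alpha)$ and to $(-u,-\alpha)$ lie in $C$. Hence

$$\lambda(u)\ge\frac{s-1}{s-\alpha},\qquad\lambda(-u)\ge\frac{s-1}{s+\alpha}.$$

Put $q=1-1/s$. Since $(s-\alpha)^{-m}$ is strictly convex in $\alpha$,

$$\lambda(u)^m+\lambda(-u)^m\ge2q^m,\tag{3}$$

with equality only if $\alpha=0$ and $\lambda(u)=\lambda(-u)=q$. Integration in polar coordinates over the symmetric set $P$ gives $|N_0|\ge q^m|P|$. By (2) we have $q^m\le1/2$, which says that $s\le s_n$.

Suppose now that $s=s_n$, and use the norm whose unit ball is $P$. Equality holds in (3) for almost every $u$. Since $L$ is closed and $\lambda$ is continuous, we get $(u,0)\in L$ and $a(qu)=1$ for every $u\in\partial P$.

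The concave function $\theta\mapsto a(\theta u)$ is at least $s(1-\theta)$ on $[0,1]$, with equality at the interior point $q$. It therefore equals $s(1-\theta)$ on $[0,1]$, and it is at most $s(1-\theta)$ on the rest of its domain in $\theta\ge0$. Thus $C\subset Q$.

Moreover $N\setminus N_0$ is a null set, so $b(-y)\ge a(y)$ almost everywhere on $P\setminus qP$. Since $C$ is closed, it contains all the points $(y,\pm s(1-\|y\|))$ with $q\le\|y\|\le1$. Their convex hull is $Q\cap(-Q)$.

Conversely, let $C$ and $Q$ be as in the statement. By Theorem 2.1, $Q\cap(-Q)$ is the largest symmetric convex subset of $Q$, and hence of $C$. Taking $\ell=(z+1)/(s_n+1)$ in (1) gives $r(0)\le1/(s_n+1)$. □

### 2.3 Tukey Centers

The *depth* $D(\xi)$ is the minimum of $\mu(H)$ over closed halfspaces $H$ with $\xi\in\partial H$. A halfspace attaining this minimum is *minimal* at $\xi$. A point of maximum depth is a Tukey median, or T center. Let $\tau_n$ be the infimum of $r(\xi)$ over all T centers of convex bodies in $\mathbb R^n$.

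We use three known results.

* **Grünbaum's inequality** [6]. If $\partial H$ contains the centroid, then $\mu(H)\ge\gamma_n:=(n/(n+1))^n>1/e$. Equality requires $C$ to be a cone with apex in $H$ and base parallel to $\partial H$ (see also [13]). In particular, a T center has depth at least $\gamma_n$ and is an interior point.

* **Berwald's inequality** [4]. Let $\ell\ge0$ be concave on an $(n-1)$-dimensional convex body, with average $h$. Then for every integer $k\ge1$,
$$\binom{n-1+k}{k}\operatorname{avg}(\ell^k)\le(nh)^k.\tag{4}$$
Letting $k\to\infty$ gives $\max\ell\le nh$.

* **The thin-shell theorem** [10]. Let $X_m$ be any log-concave random vectors in $\mathbb R^m$ with mean zero and identity covariance. Then $\|X_m\|/\sqrt m\to1$ in probability as $m\to\infty$.

The next lemma is also standard (see [14]). Its second part goes back to Dupin.

**Lemma 2.1** *Let $\xi$ be a T center and let $p\ne\xi$ be any point. Some minimal halfspace $H$ at $\xi$ contains $p$, and $\xi$ is the centroid of $C\cap\partial H$.*

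**Proof:** Let $\xi_k\to\xi$ along the open segment $(\xi,p)$, and let $H_k$ be minimal at $\xi_k$. Then $\mu(H_k)\le D(\xi)$. If $p\notin H_k$, then $\xi$ is interior to both $H_k$ and $C$, which forces $\mu(H_k)>D(\xi)$. So $p\in H_k$, and a subsequence of the $H_k$ converges to the required halfspace.

When $H$ is rotated about $\xi$, the derivative of $|C\cap H|$ is a first moment of $C\cap\partial H$ about $\xi$. By minimality all these moments vanish. □

#### 2.3.1 When a T Center Is an H Center

**Theorem 2.3** *Every T center of a planar convex body is an H center. For $n\ge3$, no T center of a pyramid over an $(n-1)$-dimensional cube is an H center.*

**Proof:** Let $n=2$. We may assume $h<1/2$. Choose coordinates in which $\ell$ is the second coordinate, $p=(0,1)$ and $\xi=(0,h)$. We may suppose that the part $C'$ of $C$ to the left of the vertical axis has area at most $|C|/2$.

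Let $a=(-b,2h)$ be the leftmost point of $C$ at height $2h$. Then $b>0$. Let $H$ be the halfplane below the line through $a$ and $\xi$. This line also passes through $(b,0)$.

Consider a point $x\in C'$ interior to $H$. Its height is at most $2h$, since otherwise the segment $[\xi,x]$ would pass to the left of $a$. It is not to the left of the line through $p$ and $a$, since otherwise $[p,x]$ would pass to the left of $a$. So, up to a null set, the union of $C'\cap H$ and the triangle $\xi pa$ lies in the triangle with vertices $p$, $(0,0)$ and $(-b/(1-2h),0)$. The area $A$ of this union therefore satisfies

$$A\le\frac b{2(1-2h)},\qquad A\le\frac{|C|}2 .$$

The triangle $\xi pa$ has area $b(1-h)/2$. The part of $C\cap H$ to the right of the axis has area at most $bh/2$. Hence

$$|C\cap H|\le A-\frac{b(1-2h)}2\le A\,\bigl(1-(1-2h)^2\bigr)\le2h(1-h)|C|.$$

Since $D(\xi)\ge\gamma_2=4/9$, it follows that $h\ge1/3$.

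Now let $n\ge3$, and let $\ell$ be the height function of the pyramid. For any cone, the halfspace $\{\ell\ge\ell(\xi)\}$ shows that

$$D(\xi)\le(1-\ell(\xi))^n.\tag{5}$$

Suppose that a T center is an H center. By (1) and (5), its depth is at most $\gamma_n$. The centroid is then also a T center, of depth exactly $\gamma_n$. By Lemma 2.1, some halfspace $H$ of measure $\gamma_n$ has the centroid on its boundary and contains the center of the base.

Each lateral facet misses $2^{n-2}\ge2$ vertices, so the pyramid is a cone over the cube only. The equality case of Grünbaum's inequality now gives $H=\{\ell\ge1/(n+1)\}$. This halfspace misses the base, a contradiction. □

#### 2.3.2 A Bound in Every Dimension

Let $\ell$ be affine with range $[0,1]$ on $C$. Let $p\in C$ satisfy $\ell(p)=1$, and let $\xi$ be an interior point with $\ell(\xi)=h$. Place the origin at $p$, so that $\rho=1-\ell$ is linear, and put

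$$t=\frac{nh}{1-h}.$$

The halfspaces with $\xi$ on the boundary and $p$ in the interior are exactly

$$H_w=\Bigl\{x:\ \rho(x)+\frac{t\rho(x)+w(x)}n\le1\Bigr\},\qquad w\text{ linear},\quad w(\xi)=0.$$

Let $X$ be uniform in $C$. Let $Y=X/\rho(X)$ be its projection from $p$ to the hyperplane $\ell=0$. Define

$$S_n(v)=(1+v_+/n)^{-n},\qquad S(v)=e^{-v_+}.$$

Then $S_n\ge S$, $S_n\to S$ uniformly, and $S_n(t)=(1-h)^n$. By convexity on $[0,\infty)$,

$$S_n(t+u)+S_n(t-u)\ \begin{cases}\ge2S_n(t)&\text{if }|u|\le t,\\ >1&\text{if }|u|>t.\end{cases}\tag{6}$$

The same holds for $S$.

**Lemma 2.2** *We have $\mu(H_w)\ge\mathbb E\,S_n(t+w(Y))$. Equality holds if $C$ is a cone with height function $\ell$.*

**Proof:** Given $Y$, the variable $\rho(X)$ has density proportional to $\rho^{n-1}$ on an interval $[0,b]$. Here $b\le1$, and $b=1$ for a cone. Put $v=t+w(Y)$. Then $X\in H_w$ exactly when $\rho(X)(1+v/n)\le1$. This event has conditional probability $\min\{1,b^{-n}S_n(v)\}$. □

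Now let $\xi$ be a T center with $h=r(\xi)<1/n$. Take the minimal halfspace $H$ containing $p$ given by Lemma 2.1, and put $\Sigma=C\cap\partial H$. The average of $\ell$ on $\Sigma$ is $h$, so $\ell\le nh<1$ on $\Sigma$. Hence $p\notin\partial H$, and $H=H_w$ for some $w$.

The complement of any $H_{w'}$ has measure at least $D(\xi)=\mu(H_w)$. Lemma 2.2 therefore gives

$$\mathbb E\,S_n(t+w(Y))+\mathbb E\,S_n(t+w'(Y))\le1\quad\text{for all linear }w'\text{ with }w'(\xi)=0.\tag{7}$$

**Theorem 2.4** *For every $n\ge2$ we have $\tau_n\ge1-2^{-1/n}$.*

**Proof:** Suppose $h<1-2^{-1/n}$. Then $h<1/n$ and $2S_n(t)>1$. By (6), the choice $w'=-w$ violates (7). □

The sharp constant requires a better choice of $w'$. It also requires the following lemma, which keeps $w(Y)$ from escaping to infinity as $n$ grows.

**Lemma 2.3** *In the situation of (7), suppose $nh\le4/5$. Then $V=t+w(Y)$ satisfies $\Pr(0\le V\le80)\ge1/4$.*

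**Proof:** Let $A$ be the event that the ray from $p$ through $X$ meets $\Sigma$. This happens whenever $X\notin H$, so $\Pr(A)\ge1/2$. If the ray meets $\Sigma$ at $x$, then $\rho(x)(1+V/n)=1$. Thus $V=n\ell(x)/(1-\ell(x))\ge0$.

Consider the cone from $p$ over an area element of $\Sigma$ at $x$. Extending it to the hyperplane $\ell=0$ multiplies its volume by $(1-\ell(x))^{-n}$. The cone from $p$ over all of $\Sigma$ lies in $C$. Consequently, by (4),

$$\mathbb E[V\mathbf 1_A]\le\operatorname{avg}_\Sigma\frac{n\ell}{(1-\ell)^{n+1}}=\sum_{k\ge1}k\binom{n-1+k}k\operatorname{avg}_\Sigma(\ell^k)\le\sum_{k\ge1}k\Bigl(\frac45\Bigr)^k=20.$$

Markov's inequality gives $\Pr(A\text{ and }V>80)\le1/4$. □

#### 2.3.3 The Sharp Constant for T Centers

Let $Z$ be exponential with mean one, and let $G$ be an independent standard normal variable. For $\sigma\ge0$ put

$$\Psi_\sigma(x)=\Pr(Z+\sigma G\le x)=1-\mathbb E\,S(x+\sigma G).$$

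This function is 1-Lipschitz in each of $x$ and $\sigma$. It is log-concave in $x$, because $Z+\sigma G$ has a log-concave density.

**Lemma 2.4** *The equation*

$$\inf_{\sigma\ge0}\Psi_\sigma(t)=e^{-t}\tag{8}$$

*has a unique solution $t_*$, and $\ln2\le t_*<4/5$.*

**Proof:** The left side is continuous and nondecreasing. It is at most $1/2$, as we see by letting $\sigma\to\infty$. So it suffices to show that it exceeds $e^{-t}$ at $t=4/5$.

For $\sigma>0$ the law of $\sigma G$ is a mixture of uniform laws on intervals $[-a,a]$. The average of $S$ over $[t-a,t+a]$ increases with $a$ for $a\le t$. For $a\ge t$ it equals

$$\frac12+\frac{1-t-e^{-t-a}}{2a}.$$

The tangent line at $x=\ln10$ shows that $e^{-x}\ge(3-x)/10$. So for $t=4/5$ the average is at most $0.55$. Hence $\Psi_\sigma(4/5)\ge0.45>e^{-4/5}$ for all $\sigma$. □

Numerically $t_*\approx0.767$, and the infimum is attained near $\sigma=1.3$. The proofs do not use these values.

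**Theorem 2.5** *We have $\lim_{n\to\infty}n\tau_n=t_*$. The limit is attained along circular cones, and also along a sequence of pyramids.*

**Proof:** We begin with the upper bound. Let $C$ be a circular cone with height function $\ell$. Let $\xi$ be the point of its axis for which $t=t_*$.

Here $Y$ is uniform on a ball and $w$ vanishes on the axis. So $w(Y)$ is distributed as $\sigma G_n$ for some $\sigma\ge0$, where $G_n$ is a coordinate of a uniform point of the ball, scaled to have variance one. The distribution function of $G_n$ converges uniformly to that of $G$. Since $S$ is bounded and monotone and $S_n\to S$ uniformly, Lemma 2.2 gives

$$\mu(H_w)=1-\Psi_\sigma(t_*)+o(1),$$

uniformly in $w$.

By (8), $\Psi_\sigma(t_*)\ge e^{-t_*}$. By (6) for $S$ and the symmetry of $G$,

$$1-\Psi_\sigma(t_*)\ge\min\{e^{-t_*},1/2\}=e^{-t_*}.$$

Every hyperplane through $\xi$ either bounds some $H_w$, or contains the axis and bisects $C$. Therefore $D(\xi)\ge e^{-t_*}-o(1)$. By (1) and (5), every T center $\xi'$ satisfies

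$$n\,r(\xi')\le n\,\ell(\xi')\le-\ln D(\xi')\le t_*+o(1).\tag{9}$$

Now replace the base by an inscribed polytope with at least $1-1/n$ of its volume. This changes each $\mu(H)$ by at most $1/n$, so (9) holds for the resulting pyramids as well.

We turn to the lower bound. Suppose that, along some sequence of dimensions tending to infinity, there are bodies with T centers for which $nh\to t_0<t_*$. Then $t\to t_0$, and (7) and Lemma 2.3 apply for large $n$.

By (8) we can fix $\sigma>0$ with $\Psi_\sigma(t_0)<e^{-t_0}$. Put $\beta=\Psi_\sigma(t_0)/\Psi_\sigma'(t_0)$. Log-concavity gives

$$\Psi_\sigma(t_0-\beta u)\le\Psi_\sigma(t_0)\,e^{-u}<e^{-t_0-u}\qquad\text{for all real }u.$$

Since also $\Psi_\sigma<1$, the continuous function

$$\Delta(v)=S(v)-\Psi_\sigma\bigl(t_0-\beta(v-t_0)\bigr)$$

is positive everywhere. It does not depend on $n$. By Lemma 2.3,

$$\mathbb E\,\Delta(V)\ge\tfrac14\min_{[0,80]}\Delta>0.\tag{10}$$

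We will contradict (10) by choosing $w'$ at random. Averaging over a random direction to produce a Gaussian is a standard device in the central limit problem for convex bodies; see [10].

Let $\pi:\mathbb R^n\to\mathbb R^{n-1}$ be a linear map whose kernel is the line through $p=0$ and $\xi$, normalized so that $\pi X$ has identity covariance. We claim that

$$R:=\frac{\|\pi Y\|}{\sqrt{n-1}}\to1\quad\text{in probability}.\tag{11}$$

To see this, let $m=\mathbb E\,\pi X$. If $m\ne0$, the halfspace $\{x:\langle\pi x,m\rangle\le0\}$ has $\xi$ on its boundary, so its measure is at least $1/e$. By Chebyshev's inequality its measure is at most $1/\|m\|^2$. Thus $\|m\|\le\sqrt e$. Since $\pi X$ is log-concave, the thin-shell theorem gives $\|\pi X\|/\sqrt{n-1}\to1$ in probability.

Next, the function $x\mapsto\Pr(\ell(X)>x)$ is log-concave. It equals $1$ at $0$, and it is at most $1-1/e$ at $h$. So $\Pr(\ell(X)>kh)\le(1-1/e)^k$ for $k\ge1$. Since $h\to0$, we get $\rho(X)\to1$ in probability. As $\pi Y=\pi X/\rho(X)$, this proves (11).

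Let $\Gamma$ be a standard Gaussian vector in $\mathbb R^{n-1}$, independent of $X$. In (7) take

$$w'(x)=-\beta w(x)+\frac{\sigma\langle\Gamma,\pi x\rangle}{\sqrt{n-1}},$$

which vanishes at $\xi$. Given $X$, the variable $t+w'(Y)$ is normal with mean $t-\beta(V-t)$ and standard deviation $\sigma R$. Averaging (7) over $\Gamma$ and using $S_n\ge S$, we obtain

$$\mathbb E\,S(V)\le\mathbb E\,\Psi_{\sigma R}\bigl(t-\beta(V-t)\bigr).$$

The Lipschitz bounds for $\Psi$ now give

$$\mathbb E\,\Delta(V)\le(1+\beta)|t-t_0|+\mathbb E\min\{1,\sigma|R-1|\}.$$

By (11) the right side tends to zero, which contradicts (10). □

### 2.4 F and T Centers for LP

Let $c\ne0$, and consider minimizing $c^Tx$ over a full-dimensional polytope $C_0$. Choose a center $\xi_k$ of $C_k$ and set

$$C_{k+1}=C_k\cap\{x:c^Tx\le c^T\xi_k\}.$$

This is the scheme of Huard's method of centers [9]. It is also the procedure in [1] without the additional step across an inscribed ellipsoid. Let $g_k$ be the difference between the maximum and the minimum of $c^Tx$ on $C_k$.

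**Theorem 2.6** *With F centers, $g_{k+1}/g_k\le s_n/(s_n+1)$, and for every $n\ge2$ some linear program gives equality at every step. With T centers, $g_{k+1}/g_k\le1-(t_*-o(1))/n$ as $n\to\infty$, and some linear programs give $g_{k+1}/g_k\ge1-(t_*+o(1))/n$ at every step.*

**Proof:** Put $\ell(x)=(\max_{y\in C_k}c^Ty-c^Tx)/g_k$. Then $g_{k+1}/g_k=1-\ell(\xi_k)\le1-r(\xi_k)$. Theorems 2.2 and 2.5 give the upper bounds.

For the examples, let $C_0$ be a pyramid and minimize the negative of its height function. Every $C_k$ is homothetic to $C_0$, and $\ell$ is its height function. For F centers, apply Theorem 2.1 to a pyramid over a cube. For T centers, use the pyramids satisfying (9). □

With H centers the ratio is at most $n/(n+1)$, with equality on a simplex whose objective is minimized at a vertex and constant on the opposite facet. So for large $n$, the worst case takes $1/\ln2\approx1.44$ times as many steps with F centers, and $1/t_*\approx1.30$ times as many with T centers.

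Although the F center can fail to be an H center, it admits a smaller ellipsoid ratio, for $n>4$, than the $n^{3/2}$ proved for H centers in [1]. The proof uses a stretching argument in the spirit of [11].

**Theorem 2.7** *If the F center of $C$ is the origin, there is an ellipsoid $E$ centered at the origin with $E\subset C\subset2nE$.*

**Proof:** Choose linear coordinates in which the uniform distribution on $L=C\cap(-C)$ has identity covariance. Its marginal in any direction has an even unimodal density $f$ of variance one. Comparison with a uniform density shows that the support of $f$ contains $[-\sqrt3,\sqrt3]$ and that $f(0)\ge1/(2\sqrt3)$. Hence $L$ contains the ball $E$ of radius $\sqrt3$. Also, every orthogonal projection $P$ of $L$ on a hyperplane satisfies $|P|\ge|L|/(2\sqrt3)$.

Let $p\in C$ be nonzero, and let $P$ be the projection of $L$ along $p$. For $0<\varepsilon<1$, the set $(1-\varepsilon)L+[0,\varepsilon p]$ is centrally symmetric and lies in $C$. Therefore

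$$(1-\varepsilon)^n|L|+\varepsilon(1-\varepsilon)^{n-1}\|p\|\,|P|\le|L|.$$

Differentiating at $\varepsilon=0$ gives $\|p\|\le n|L|/|P|\le2\sqrt3\,n$. □
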